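# A Sharp Condition on the Line-Search Errors in Han's Method for Regular Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han's method minimizes an exact penalty function along each search direction up to an error $\epsilon_k$, and requires $\sum\epsilon_k<\infty$. We determine how far this can be relaxed. Besides Han's bounds on the matrices and multipliers, we assume bounded iterates and $\nu$-Hölder second derivatives. At Kuhn–Tucker accumulation points, we assume independent active gradients, with multipliers strictly between zero and the penalty parameter. If the matrices change by at most a nonincreasing amount $h_k$ plus a multiple of the step length, then $\sum\epsilon_k(\epsilon_k^\nu+h_k)<\infty$ makes every accumulation point a Kuhn–Tucker point. For $C^3$ data and a fixed matrix, square-summable errors therefore suffice. For nonincreasing errors and unrestricted dimension, the condition is also necessary, and no fixed finite order of differentiability improves the exponent two.

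**Key Words.** Nonlinear programming, global convergence, exact penalty function, inexact line search, Morse–Sard theorem.

## 1. Introduction

We are concerned with the problem

$$\min f(x),\qquad \text{s.t. } g(x)\le 0, \tag{1}$$

with $f:R^n\to R$ and $g:R^n\to R^m$. Han (Ref. 1) made sequential quadratic programming globally convergent by minimizing

$$\theta(x)=f(x)+r\sum_{i=1}^m g_i(x)_+ \tag{2}$$

along each search direction. The $k$th minimization may miss the optimal value by $\epsilon_k$. Since $\theta$ can then rise by up to $\epsilon_k$, he requires $\sum\epsilon_k<\infty$. We ask whether errors made only in the stepsize can really accumulate in this way, and what the exact requirement is.

The answer depends on the Hölder exponent $\nu$ of the second derivatives and on the variation $h_k$ of the matrices. For bounded iterates, and under the regularity assumptions of Section 2, all accumulation points are Kuhn–Tucker points if

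$$\sum_{k=0}^\infty \epsilon_k(\epsilon_k^\nu+h_k)<\infty. \tag{3}$$

For nonincreasing $\epsilon_k$, no weaker condition works in all dimensions. For example, with $C^3$ data and a fixed matrix, the tolerances $\epsilon_k=(k+1)^{-t}$ are safe in all dimensions exactly when $t>1/2$.

Summable errors also appear in nonmonotone Armijo rules (Ref. 2). Grapiglia and Sachs (Ref. 3) allow nonsummable ones, with bounds that concern the best iterate. For sequential quadratic programming with noisy evaluations, see Ref. 4. Square-summability is familiar for errors in the gradient (Ref. 5), but such errors enter the function values quadratically, so the errors in value remain summable. In (3), the errors in value themselves need not be summable.

The other known way to control all accumulation points is the Morse–Sard argument of stochastic approximation (Refs. 6–7). It shows that $\epsilon_k\to0$ suffices for data of class $C^n$, and we record this as Theorem 3.1. Whitney's example (Ref. 8) shows that the argument is unavailable when $n$ exceeds the order of differentiability. We know of no earlier result on all accumulation points that admits nonsummable line-search errors in that case without a further hypothesis, such as convexity or a condition on the critical values.

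Our proof rests on the observation that a bounded stepsize can overshoot only in directions of large curvature. We remove the overshoot by a modified Newton step, used only in the analysis, and evaluate Fletcher's function (Ref. 9) at the resulting point. Our counterexamples climb an arc of critical points and then slide back. Such loops occur in Hurley's work on chain recurrence (Ref. 10), but here the climb must be made by choosing stepsizes along exact search directions. In the main example, we use the drift toward smaller curvature known from oscillating gradient descent (Refs. 11–12).

Section 2 gives the algorithm and the assumptions. Sufficiency is proved in Section 3 and necessity in Section 4. Section 5 contains comments.

Norms are Euclidean, and $S^\dagger$ is the pseudoinverse of $S$. The letter $C$ denotes positive constants independent of the iteration, and $a\asymp b$ means $b/C\le a\le Cb$. The class $C^{2,\nu}$ consists of functions with locally $\nu$-Hölder Hessian.

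## 2. Algorithm

For a symmetric positive definite matrix $H$, let $Q(x,H)$ be the problem

$$\min_p \nabla f(x)^Tp+\tfrac12p^THp,\qquad \text{s.t. } g(x)+\nabla g(x)^Tp\le0.$$

**Algorithm** (Ref. 1). The data are $x^0$, $H_0$, positive numbers $r$ and $\delta$, and tolerances $\epsilon_k\ge0$.

*Step 1.* Compute a Kuhn–Tucker pair $(p^k,u^k)$ of $Q(x^k,H_k)$. Stop if $p^k=0$.

*Step 2.* Put $x^{k+1}=x^k+\lambda_kp^k$, where $\lambda_k\in[0,\delta]$ is arbitrary subject to

$$\theta(x^{k+1})\le\min_{0\le\lambda\le\delta}\theta(x^k+\lambda p^k)+\epsilon_k.$$

*Step 3.* Choose $H_{k+1}$. □

The algorithm stops only at Kuhn–Tucker points, so we consider infinite sequences. We use the following assumptions.

(A1) The sequence $\{x^k\}$ is bounded, $\alpha I\preceq H_k\preceq\beta I$ for some $\alpha,\beta>0$, and $\|u^k\|_\infty\le r$.

(A2) The functions $f$ and $g$ are of class $C^{2,\nu}$, where $0<\nu\le1$.

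(A3) At each Kuhn–Tucker point that is an accumulation point of $\{x^k\}$, the active constraints have linearly independent gradients and multipliers in $(0,r)$.

(A4) For a constant $M$ and a nonincreasing sequence $h_k\ge0$,

$$\|H_{k+1}-H_k\|\le h_k+M\|x^{k+1}-x^k\|.$$

**Remark 2.1.** The bounds on $H_k$ and $u^k$ are those of Ref. 1, Theorem 3.2. Assumption (A3) is void for unconstrained problems. It contains no second-order condition, so the Kuhn–Tucker points need not be isolated.

**Remark 2.2.** Under (A1), assumption (A4) always holds with $h_k=\beta$, and then (3) is Han's condition. It holds with $h_k=0$ if $H_k$ is a locally Lipschitz function of $x^k$.

## 3. Global Convergence

Write $\theta_k=\theta(x^k)$ and

$$D_k=r\sum_i g_i(x^k)_+-\nabla f(x^k)^Tp^k.$$

The first lemma is a quantitative form of Han's descent property.

**Lemma 3.1.** Let (A1) hold, and let $f$ and $g$ have locally Lipschitz gradients. Then there is $\sigma>0$ such that

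$$\theta_{k+1}\le\theta_k-2\sigma D_k+\epsilon_k. \tag{4}$$

The limit of any convergent subsequence along which $D_k\to0$ is a Kuhn–Tucker point. In particular, if $\epsilon_k\to0$ and $\{\theta_k\}$ converges, every accumulation point is a Kuhn–Tucker point.

**Proof.** The optimality conditions of $Q(x^k,H_k)$ show that $\{p^k\}$ is bounded and that

$$D_k=(p^k)^TH_kp^k+\sum_i\big[rg_i(x^k)_+-u_i^kg_i(x^k)\big]\ge\alpha\|p^k\|^2. \tag{5}$$

For $0\le\lambda\le1$, feasibility of $p^k$ gives

$$g_i(x^k+\lambda p^k)_+\le(1-\lambda)g_i(x^k)_++C\lambda^2\|p^k\|^2.$$

Hence $\theta(x^k+\lambda p^k)\le\theta_k-\lambda D_k+C\lambda^2D_k$, and a small fixed $\lambda$ yields (4). If $D_k\to0$ along a subsequence, then $p^k\to0$ along it. As $u^k$ and $H_k$ are bounded, we may pass to the limit in the optimality conditions. The last assertion follows from (4). □

For very smooth data, the argument of Ref. 7 now applies.

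**Theorem 3.1.** Let (A1) hold, and let $f$ and $g$ be of class $C^{\max\{n,2\}}$. If $\epsilon_k\to0$, every accumulation point is a Kuhn–Tucker point.

**Proof.** By Carathéodory's theorem, each Kuhn–Tucker point is a critical point of $f$ on one of the finitely many manifolds

$$\{x: g_i(x)=0\text{ for }i\in J,\ \text{the }\nabla g_i(x),\ i\in J,\text{ are independent}\}.$$

A real $C^n$ function of at most $n$ variables has a null set of critical values (Ref. 6). So the Kuhn–Tucker values form a null set.

If $\{\theta_k\}$ does not converge, choose a number $t$ outside this set and strictly between its lower and upper limits. Then $\theta_k\le t<\theta_{k+1}$ infinitely often. Along these indices, (4) gives $D_k\to0$ and $\theta_k\to t$. Thus $t$ is a Kuhn–Tucker value, a contradiction. □

For the rest of this section, assume (A1)–(A4). Let $\Omega$ be the compact set of limits of subsequences of $\{x^k\}$ along which $D_k\to0$. Note that $x^k$ is as near to $\Omega$ as we please when $k$ is large and $D_k$ is small.

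By (A3), the active set is locally constant on $\Omega$. Near $\Omega$, let $c(x)$ be the vector of the corresponding constraints, and let $P(x)$ be the orthogonal projector onto the null space of $\nabla c(x)^T$. With $L(x,u)=f(x)+u^Tc(x)$, define

$$u(x)=-\nabla c(x)^\dagger\nabla f(x),\qquad \gamma(x)=P(x)\nabla f(x)=\nabla_xL(x,u(x)),$$

$$W(x)=\nabla_x^2L(x,u(x)),\qquad F(x)=L(x,u(x)),\qquad E(x)=\|\gamma(x)\|^2+\|c(x)\|.$$

The functions $P,u,\gamma,F$ are $C^1$, the function $W$ is $\nu$-Hölder, and

$$\nabla F(x)=\gamma(x)+O(\|c(x)\|). \tag{6}$$

Let $S_k$ be the positive semidefinite square root of $(P(x^k)H_kP(x^k))^\dagger$.

**Lemma 3.2.** If $x^k$ is sufficiently near $\Omega$, then

$$p^k=-S_k^2\gamma(x^k)+O(\|c(x^k)\|),\qquad D_k\asymp E(x^k), \tag{7}$$

$$|E(x^{k+1})-E(x^k)|+|\theta_{k+1}-\theta_k|\le C\lambda_kD_k. \tag{8}$$

**Proof.** Evaluate all functions at $x^k$, and solve

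$$H_kp+\nabla f+\nabla c\,u=0,\qquad \nabla c^Tp=-c.$$

Then $(I-P)p=O(\|c\|)$ and $PH_kp=-\gamma$. Hence $p=-S_k^2\gamma+O(\|c\|)$ and $u-u(x^k)=O(\|\gamma\|+\|c\|)$. Near $\Omega$, the components of $u$ lie in a fixed compact subset of $(0,r)$, and the other linearized constraints hold strictly. So we have found the unique Kuhn–Tucker pair of $Q(x^k,H_k)$, and (5) gives (7).

Next, $\nabla f^Tp^k=O(D_k)$ by the definition of $D_k$. Also,

$$c(x^{k+1})-c(x^k)=-\lambda_kc(x^k)+O(\lambda_k^2\|p^k\|^2).$$

Thus $f$, $c$ and $\|\gamma\|^2$ all change by $O(\lambda_kD_k)$, which proves (8). □

Call step $k$ *loose* if $\epsilon_k>\sigma D_k$, and *tight* otherwise. A tight step lowers $\theta$ by at least $\sigma D_k$. By (8), we can fix $\tau>0$ such that, near $\Omega$, every tight step has $\lambda_k\ge\tau$, and consecutive steps of total stepsize less than $\tau$ reduce $E$ by at most one half.

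We now define the function that replaces $\theta$ in the analysis. Put

$$\chi(\mu)=1/\max\{\mu,1/\delta\},\qquad\text{so that}\qquad 1-\mu\chi(\mu)=(1-\delta\mu)_+.$$

For $x^k$ near $\Omega$, let

$$X_k=S_k\,\chi\big(S_kW(x^k)S_k\big)\,S_k,\qquad \hat x^k=x^k-X_k\gamma(x^k),\qquad V_k=F(\hat x^k).$$

Here $\chi$ acts on the eigenvalues of a symmetric matrix.

**Lemma 3.3.** If $x^a$ is sufficiently near $\Omega$, then

$$0\le\theta_a-V_a\le CD_a. \tag{9}$$

If also $\tau\le\sum_{k=a}^{b-1}\lambda_k\le\tau+\delta$, then

$$D_k\le CD_a,\qquad \|x^k-x^a\|^2\le CD_a\qquad(a\le k\le b), \tag{10}$$

$$V_b\le V_a+CD_a\Big(D_a^\nu+\min\Big\{1,\sum_{k=a}^{b-1}h_k\Big\}^2\Big). \tag{11}$$

**Proof.** Put $\rho=D_a^{1/2}$, which is small by (7). Write $P,S,W,\gamma$ for the values at index $a$, and set

$$A=SWS,\qquad q(z)=\gamma^TSz+\tfrac12z^TAz.$$

Since $\gamma(x)=P(x)\nabla_xL(x,u(x^a))$, we have

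$$\gamma(x)=\gamma+PW(x-x^a)+O(\rho^{1+\nu})\qquad\text{when } x-x^a=O(\rho). \tag{12}$$

Suppose that $\rho^\nu\le\xi\le2$, $z=O(\rho)$ and $x=x^a+Sz+O(\rho\xi)$. Then $c(x)=O(\rho\xi)$, because $c(x^a)=O(\rho^2)$ and $\nabla c(x^a)^TS=0$. By (6), (12) and $S^\dagger S=P$,

$$\nabla F(x)=S^\dagger\nabla q(z)+O(\rho\xi). \tag{13}$$

Note that $\nabla q(z)$ lies in the range of $S$.

We have $\hat x^a=x^a+S\hat z_a$, where $\hat z_a=-\chi(A)S\gamma$. Integration of (13), with $\xi=\rho^\nu$, gives

$$V_a-F(x^a)=q(\hat z_a)+O(\rho^{2+\nu}).$$

The inequality $\chi(\mu)-\frac12\mu\chi(\mu)^2\ge\frac12\chi(\mu)$ and the boundedness of $A$ show that $-q(\hat z_a)\asymp\|\gamma\|^2$. By (A3), $\theta_a-F(x^a)\asymp\|c(x^a)\|$. Hence $\theta_a-V_a\asymp\rho^2$, which proves (9).

By (7) and (8), $E(x^{k+1})\le(1+C\lambda_k)E(x^k)$ and $\|p^k\|^2\le CE(x^k)$. Induction shows that the iterates from $a$ to $b$ stay near $\Omega$, travel a total distance $O(\rho)$, and satisfy (10).

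Now take

$$\xi=\rho^\nu+\min\Big\{1,\sum_{k=a}^{b-1}h_k\Big\}.$$

By (A1) and (A4), $H_k-H_a=O(\xi)$ for $a\le k\le b$. A Lipschitz scalar function induces a Lipschitz map of symmetric matrices in the Frobenius norm. The spectrum of $P(x^k)H_kP(x^k)$ lies in $\{0\}\cup[\alpha,\beta]$. It follows that $S_k-S=O(\xi)$ and $X_k-X_a=O(\xi)$. Thus (7) and (12) give

$$p^k=-S^2\big(\gamma+W(x^k-x^a)\big)+O(\rho\xi).$$

Define

$$z_a=0,\qquad z_{k+1}=z_k-\lambda_k\nabla q(z_k),\qquad \hat z_k=z_k-\chi(A)\nabla q(z_k).$$

The total stepsize is bounded, so the discrete Gronwall inequality yields $z_k=O(\rho)$ and

$$x^k=x^a+Sz_k+O(\rho\xi),\qquad \hat x^k=x^a+S\hat z_k+O(\rho\xi). \tag{14}$$

Put $d_k=\nabla q(\hat z_k)$. The choice of $\chi$ gives

$$d_k=(I-\delta A)_+\nabla q(z_k),\qquad \hat z_{k+1}=\hat z_k-\lambda_kd_k.$$

So the points $\hat z_k$ also follow gradient descent, with the same stepsizes. Their gradients, however, lie in the span of the eigenvectors of $A$ with eigenvalues below $1/\delta$. Therefore $\lambda_kd_k^TAd_k\le\|d_k\|^2$, and

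$$q(\hat z_b)-q(\hat z_a)\le-\tfrac12\Delta^2,\qquad\text{where }\Delta^2=\sum_{k=a}^{b-1}\lambda_k\|d_k\|^2.$$

By the Cauchy–Schwarz inequality, all the $\hat z_k$ lie within $C\Delta$ of one another. Some $d_k$ has norm at most $\Delta/\sqrt\tau$. Hence $\|\nabla q\|\le C\Delta$ on the segment from $\hat z_a$ to $\hat z_b$. Integrating (13) from $\hat x^a$ to $\hat x^b$ and using (14), we obtain

$$V_b-V_a\le-\tfrac12\Delta^2+C\Delta\rho\xi+C\rho^2\xi^2\le C\rho^2\xi^2.$$

This implies (11). □

**Theorem 3.2.** Let (A1)–(A4) hold, and let the numbers $\epsilon_k\ge0$ satisfy (3). Then $\{\theta(x^k)\}$ converges, and every accumulation point of $\{x^k\}$ is a Kuhn–Tucker point of (1).

**Proof.** Since $\epsilon_k\to0$, it suffices by Lemma 3.1 to show that $\{\theta_k\}$ converges. This is clear if only finitely many steps are loose. It is also clear if $\sum\lambda_k<\infty$, since $\{x^k\}$ then converges. We exclude both cases.

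Let $a$ be a large loose index, so that $D_a<\epsilon_a/\sigma$. Let $b$ be the first index with $\sum_{k=a}^{b-1}\lambda_k\ge\tau$, and let $a'$ be the first loose index with $a'\ge b$. We claim that

$$V_{a'}\le V_a+C\sum_{k=a}^{a'-1}\epsilon_k(\epsilon_k^\nu+h_k). \tag{15}$$

For $a\le k\le b-2$, the choice of $\tau$ shows that step $k$ is loose and that $D_a\le CD_k\le C\epsilon_k$. Moreover, either $b-1=a$, or $h_{b-1}\le h_{b-2}$ with $b-2\ge a$. Hence

$$D_a\sum_{k=a}^{b-1}h_k\le C\sum_{k=a}^{b-1}\epsilon_kh_k.$$

By (11), inequality (15) holds with $V_b$ on the left. This proves the claim if $V_{a'}\le V_b$.

Suppose that $V_{a'}>V_b$. The steps from $b$ to $a'-1$ are tight, so (9) and (10) give

$$\sigma\sum_{k=b}^{a'-1}D_k\le\theta_b-\theta_{a'}\le V_b+CD_b-V_{a'}\le C\epsilon_a.$$

All these iterates are therefore near $\Omega$, and their stepsizes are at least $\tau$. Applying (11) to each step separately, we get

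$$V_{a'}-V_b\le C\sum_{k=b}^{a'-1}D_k(D_k^\nu+h_k)\le C\epsilon_a(\epsilon_a^\nu+h_a).$$

The claim follows.

Repeat the construction from $a'$, and continue indefinitely. By (3) and (15), the bounded values $V_a$ converge along the resulting indices. By (9), the values $\theta_a$ have the same limit. For $a\le k\le b$, (10) gives $|\theta_k-\theta_a|\le C\epsilon_a^{1/2}$. For $b\le k\le a'$, we have $\theta_{a'}\le\theta_k\le\theta_b$. Thus the whole sequence $\{\theta_k\}$ converges. □

## 4. Necessity of the Condition

Our examples have no constraints, so $\theta=f$ and $p^k=-H_k^{-1}\nabla f(x^k)$. We take $\delta=1$; the general case follows by dividing $f$ and the tolerances by $\delta$. The variables are split as $x=(y,z)$. Oscillations in $y$ will carry $z$ uphill along an arc of critical points.

Fix a smooth nonincreasing function $\varphi:R\to R$ that is concave on $[0,1]$, has $\varphi'<0$ exactly on $(0,3/2)$, and satisfies $\varphi'(1)=-1$ and $\varphi(2)=0$. The map $t\mapsto t-\varphi'(t)$ is an increasing homeomorphism of $[0,1]$ onto $[0,2]$, and its backward orbit $2,1,\ldots$ decreases to $0$. From any $t\in(0,1)$, one gradient step with a suitable $\lambda\in[0,1]$ lands on this orbit. Unit steps then lead through $1$ to $2$. We call this sequence of steps the *slide*.

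The first lemma adapts the known construction of critical quasi-arcs (Refs. 8, 13).

**Lemma 4.1.** For each integer $s\ge3$, there exist $d$, a function $w\in C^s(R^d)$, a path $\Gamma:[0,1]\to R^d$ from $2e_1$ to $0$, and $C_0\ge1$ such that:

(i) $\|\Gamma(t)-\Gamma(t')\|\le C_0|t-t'|^{1/(s+1)}$, and $\|\nabla w(z)\|\le C_0\operatorname{dist}(z,\Gamma)^s$ when this distance is at most $1$;

(ii) if $t<1$ is a multiple of $2^{-j}$, then $w$ is constant on the ball with center $\Gamma(t)$ and radius $4^{-j/(s+1)}/C_0$;

(iii) $w(z)=\varphi(z_1)$ when $z_d\le1/3$.

**Proof.** By Assouad's theorem (Ref. 14), for some $d$ there is an arc $\Gamma_0:[0,1]\to R^{d-1}$ with

$$\|\Gamma_0(t)-\Gamma_0(t')\|\asymp|t-t'|^{1/(s+1)}.$$

After a similarity, it runs from $2e_1$ to $-e_1$. Remove from $[0,1]$ the intervals of radius $4^{-j}/16$ about the multiples of $2^{-j}$, for all $j\ge0$. The remaining set $B$ has measure $|B|>1/2$. Put

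$$w_0(\Gamma_0(t))=\varphi(0)\,|B\cap[0,t]|/|B|.$$

Then $|w_0(a)-w_0(a')|\le C\|a-a'\|^{s+1}$ on the arc.

Take a Whitney partition of unity $\{\psi_i\}$ on the complement of the arc (Ref. 15, Chapter VI). It has bounded overlap. Writing $\varrho=\operatorname{dist}(z,\Gamma_0)$, the derivatives of $\psi_i$ of order $j$ are $O(\varrho^{-j})$, and there are points $a_i$ of the arc with $\|z-a_i\|\le C\varrho$ on the support of $\psi_i$.

Extend $w_0$ by $\sum_i w_0(a_i)\psi_i$. Subtracting the value at a nearest point of the arc shows that the difference is $O(\varrho^{s+1})$ and that the derivatives of order $j\ge1$ are $O(\varrho^{s+1-j})$. Hence $w_0\in C^s$. For any $a$ on the arc, $w_0(z)$ is an average of values at points of the arc within $C\|z-a\|$ of $a$. So $w_0$ is constant on a ball of radius $4^{-j/(s+1)}/C$ about $\Gamma_0(t)$ whenever $t$ is a multiple of $2^{-j}$.

Choose a smooth $\psi$ equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$, and put

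$$w(z)=\psi(z_d)\varphi(z_1)+(1-\psi(z_d))\,w_0(z_1,\ldots,z_{d-1}).$$

On the four quarters of $[0,1]$, let $\Gamma$ run linearly from $2e_1$ to $2e_1+e_d$, then along $\Gamma_0(4t-1)+e_d$, then linearly to $-e_1$, and finally along $-(4-4t)^{1/(s+1)}e_1$. The function $w$ is constant near the first and third pieces. Near the fourth, it equals $\varphi(z_1)$, which is constant for $z_1\le0$ and flat to infinite order at $0$. Properties (i)–(iii) follow. □

Fix a closed ball $Z$ containing all points within distance $1$ of $\Gamma$. A *level* is a number $\eta\in\{0,1,\frac12,\frac14,\ldots\}$. We use three functions, each with a *speed* $v$ attached to the level $\eta$.

*Case (a).* Let $y\in R^{2d}$, $v=\eta^2$, and

$$f(y,z)=w(z)+\tfrac12\sum_{i=1}^{2d}a_i(z)y_i^2,\qquad a_i(z)=\mu_i-b_i^Tz.$$

The $b_i$ are the vectors $\pm e_j$. The constants $\mu_i$ are chosen so that $a_1\ge3$ and $a_{i+1}\ge2a_i$ on a compact neighborhood of $Z$.

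*Case (b).* Let $y\in R$, $0\le\nu<1$, $v=\eta^{1+\nu}$, and

$$f(y,z)=w(z)+\tfrac32y^2+G(y,z),\qquad G=c_G\sum_{\eta>0}\sum_{i=1}^{4d}\eta^{2+\nu}\zeta_i(|y|/\eta)\,T_i(z/\eta).$$

The outer sum is over levels, and the $T_i(z)$ are the functions $\pm\sin z_j$, $\pm\cos z_j$. The $\zeta_i$ are smooth, have disjoint compact supports in $(1,2)$, and equal $1$ near points $t_i$. The derivatives of $G$ of order $j\le3$ are $O(|y|^{2+\nu-j})$. Hence $f\in C^{2,\nu}$ if $\nu>0$, and $f\in C^{1,1}$ if $\nu=0$. We take $c_G>0$ so small that $|\partial_yG|\le|y|$.

*Case (c).* Let $y\in R$, $v=\eta$, and $f(y,z)=w(z)+2y^2$. In this case we are also given numbers $h_k\in[0,1]$ with $\sum h_k=\infty$.

We say that $y$ *has level* $\eta$ if $\eta/2\le|y_i|\le2\eta$ for all $i$ in case (a), and if $|y|=\eta$ in the other cases. The iteration indices are divided in advance into consecutive *blocks*. In cases (a) and (b), the blocks have a fixed length, found below. In case (c), each block consists of two intervals, on each of which $1\le\sum h_k\le2$.

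**Lemma 4.2.** In each case, there exist $K\ge1$ and $\kappa,\bar\eta\in(0,1)$ with the following properties.

(i) Let $y$ have level $\eta\in(0,\bar\eta]$, let $z\in Z$, and let $\|\nabla w\|\le\kappa v$ within distance $Kv$ of $z$. Let $e$ be a unit vector and $\eta'\le2\eta$ a level. Then one block of steps with $\lambda_k\in[0,1]$ leads from $(y,z)$ to a point $(y',z')$ such that $y'$ has level $\eta'$ and

$$e^T(z'-z)\ge\kappa v.$$

Throughout the block, $\|y^k\|\le K\eta$ and $\|z^k-z\|\le Kv$, and $y^k\ne0$ if $\eta'>0$. In cases (a) and (b), $H_k=I$. In case (c), the matrices begin and end at $I$, have eigenvalues in $[2/3,2]$, and satisfy $\|H_{k+1}-H_k\|\le h_k$.

(ii) If $z$ is near $\Gamma(0)$, and $y$ is sufficiently small with no zero coordinate, then at most $2d$ steps with $H_k=I$ give $y$ a positive level not exceeding its initial norm.

**Proof.** *Case (a).* A step has the form

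$$y_i\leftarrow(1-\lambda a_i(z))y_i,\qquad z\leftarrow z-\lambda\nabla w(z)+\tfrac12\lambda\sum_iy_i^2b_i. \tag{16}$$

Consider the following routine, with parameters $\|\omega\|_\infty\le1/4$ and $N\ge0$. For $i=1,\ldots,2d$, take $\lambda=(1-\omega_i)/a_i(z)$ at the current $z$. Then take $N$ unit steps. If $z$ did not move, the routine would multiply $y_i$ by

$$(1-a_i)^N\Phi_i(\omega),\qquad \Phi_i(\omega)=\omega_i\prod_{l\ne i}\big(1-(1-\omega_l)a_i/a_l\big).$$

Every factor other than $\omega_i$ has modulus at least $3/8$. The Jacobian of $\Phi$ at $0$ is diagonal and nonsingular. So the image of $\Phi$ contains a ball about $0$ whose radius is independent of $z$. Since $|1-a_i|\ge2$, for each $R\ge2$ there is an $N$ for which any multipliers of modulus at most $2R$ can be prescribed.

Choose $i$ with $e^Tb_i\ge d^{-1/2}$. The block consists of two routines. The first aims at $|y_i|=R\eta$ and $|y_l|=\eta$ for $l\ne i$. The second aims at $|y_l|=\eta'$ for all $l$.

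The number of steps is fixed, so (16) gives the bounds $K\eta$ and $K\eta^2$, with $K$ independent of $\kappa\le1$. The factors $\omega_l$ are exact, and the motion of $z$ changes the other factors by a relative amount $O(\eta^2)$. For small $\bar\eta$, both aims are therefore met within a factor of $2$.

For $l\ne i$, we have $|y_l|\le C\eta$ during the first $2d$ steps of each routine. During the unit steps, $|y_l|$ at least doubles each time and ends at most at $4\eta$. Thus $\sum_k\lambda_k(y_l^k)^2\le C\eta^2$, with $C$ independent of $R$ and $N$. The first step of the second routine shows that $\sum_k\lambda_k(y_i^k)^2\ge R^2\eta^2/C$. Hence

$$e^T(z'-z)\ge\big(R^2/C-C-(4d+2N)\kappa\big)\eta^2.$$

Choosing $R$ large and then $\kappa$ small proves (i). For (ii), use one routine with $N=0$ and aim at a sufficiently small level.

*Case (b).* The block has two steps. Choose $i$ with $-e^T\nabla T_i(z/\eta)\ge(2d)^{-1/2}$. Since $\nabla G=0$ at $|y|=\eta$, the stepsize $(1+t_i)/3$ brings $|y|$ to $t_i\eta$ and moves $z/\eta$ by at most $\kappa$. At the new point, $\partial_yG=0$. The stepsize

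$$\lambda=\tfrac13\big(1+\eta'/(t_i\eta)\big)\in[\tfrac13,1]$$

brings $|y|$ to $\eta'$ and moves $z$ by $-\lambda c_Gv\nabla T_i-\lambda\nabla w$. This gives (i) for small $\kappa$. For (ii), note that $y-\lambda\partial_yf$ takes every value between $y$ and $0$.

*Case (c).* Let $H^{-1}$ have identity diagonal blocks and off-diagonal blocks $-\frac12\operatorname{sign}(y)e$ and its transpose. Then $H$ has eigenvalues in $[2/3,2]$, and $\|H-I\|=1$. Move $H_k$ along the segment from $I$ to $H$ during the first interval of the block, and back during the second. Take $\lambda_k=0$, except at the first index of the second interval.

At that index, $p_z=2\eta e-\nabla w$, while $p_y$ has sign opposite to $y$ and $7\eta/2\le|p_y|\le9\eta/2$. The stepsize $(\eta+\eta')/|p_y|\in[2/9,6/7]$ gives (i) with $\kappa=2/9$. Part (ii) follows as in case (b). □

**Theorem 4.1.** Let $\delta>0$, let $s\ge3$ be an integer, and let $0\le\nu<1$. In each case below, there exist $n$ and a single function $f:R^n\to R$ of the stated class with the following property. For every nonincreasing sequence $\epsilon_k\ge0$ satisfying the stated condition, the algorithm for minimizing $f$ can generate, from a suitable starting point, a bounded sequence with a nonstationary accumulation point.

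(a) $f\in C^s$, $H_k=I$, and $\sum\epsilon_k^2=\infty$.

(b) $f\in C^{2,\nu}$ (or $C^{1,1}$ if $\nu=0$), $H_k=I$, and $\sum\epsilon_k^{1+\nu}=\infty$.

(c) $f\in C^s$ and $\sum\epsilon_kh_k=\infty$, where $h_k\ge0$ is any bounded sequence. The matrices are chosen with $\frac23I\preceq H_k\preceq2I$ and $\|H_{k+1}-H_k\|\le h_k$.

**Proof.** We use the three functions above. In case (c), we may scale $h_k$ so that $h_k\le1$. All $\epsilon_k$ are positive. We decrease $\bar\eta$ whenever necessary.

*Admissibility.* For $\lambda\in[0,1]$, we have $|f(x^k+\lambda p^k)-f(x^k)|\le C\|\nabla f(x^k)\|^2$. Hence, wherever $\|y\|\le K\eta$ and $\|\nabla w\|\le\kappa v$, every stepsize has line-search error at most $C_1\eta^2$, for a constant $C_1$.

Let $\eta_j\le\bar\eta$ be the largest level with $C_1\eta_j^2<\epsilon_k$ for all $k$ in block $j$, and let $v_j$ be its speed. The steps of Lemma 4.2(i) satisfy Step 2 strictly in block $j$ whenever $\eta\le\eta_j$. The levels $\eta_j$ are nonincreasing, and

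$$\sum_jv_j^2=\infty. \tag{17}$$

Indeed, by monotonicity, the terms of the assumed divergent series that belong to block $j+1$ add up to at most $Cv_j^2$.

*Steering.* To steer toward a point $\bar z$, take $e$ in the direction of $\bar z-z$ (arbitrarily if $z=\bar z$). Then

$$\|z'-\bar z\|^2\le\|z-\bar z\|^2-2\kappa v\|z-\bar z\|+K^2v^2.$$

With $K'=K+K^2/\kappa$, this implies

$$\|z'-\bar z\|\le\max\{\|z-\bar z\|-\kappa v/2,\ K'v\}. \tag{18}$$

Say that $z$ is *parked* at $\Gamma(t)$ if $w$ is constant on a ball about $\Gamma(t)$ with radius in $[2K'v,1]$, and $z$ lies within half this radius. By (18), steering toward the center is then possible and keeps $z$ parked, however sharply the speed decreases.

*The climb.* Suppose that, at the start of some block $j$, the point $z$ is parked at $\Gamma(0)$ and $y$ has level $\eta_j$. We choose $x^0$ so that this holds initially. In each block, take $\eta'$ to be the level assigned to the next block. A *stage* is a maximal run of blocks with the same speed $v$.

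For a given stage, let $i$ be the least integer for which $\ell=2^{-i/(s+1)}$ satisfies

$$C_0\big((C_0+4)\ell\big)^s\le\kappa v.$$

Then $\ell^s\asymp v$, and $i$ does not decrease from stage to stage. Since $s\ge3$, we have $2K'v\le\ell^2/C_0$ for small $\bar\eta$.

The stage begins with $z$ parked at some $\Gamma(t)$, where $t$ is a multiple of $2^{-i}$. First steer to within $K'v$ of this point, which takes at most $C/v$ blocks. Then make hops. A *hop* consists of steering toward $\Gamma(t+2^{-i})$ for

$$J=\lceil2(C_0+2)\ell/(\kappa v)\rceil$$

blocks and replacing $t$ by $t+2^{-i}$. When $t+2^{-i}=1$, use the target $\ell e_1$ in place of $\Gamma(1)=0$. Begin a hop only if at least $J+1$ blocks of the stage remain, and otherwise stay parked.

By (18) and Lemma 4.1(i), the balls of radius $Kv$ used during a hop lie within $(C_0+4)\ell$ of $\Gamma$. Thus Lemma 4.2 applies throughout, and the hop ends within $K'v$ of its target. If the new $t$ is less than $1$, then $z$ is parked again, by Lemma 4.1(ii).

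Each hop advances $t$ by $\ell^{s+1}$, and $\ell^{s+1}/J\asymp v^2$. At most $C/v$ blocks of a stage are spent outside hops. So a stage of $N$ blocks either reaches $t=1$ or advances $t$ by at least

$$Nv^2/C-Cv.$$

The speeds of distinct stages decrease geometrically and have a finite sum. By (17), the value $t=1$ is reached in finitely many steps.

*The return.* We first describe a reference sequence. In the last block of the last hop, take $\eta'=0$. Then $y=0$ and $\|z-\ell e_1\|\le K'v$, so $0<z_1<1$ and $z_d<1/3$. Perform the slide in $z_1$, with $H_k=I$. Its first step lies in the same stage and has error at most $C_1\eta^2<\epsilon_k$. Its unit steps have zero error, because $\varphi$ is nonincreasing. The slide passes through a point with $\|\nabla f\|=1$ and ends within $K'v$ of $\Gamma(0)$.

Now perturb the finitely many stepsizes used since the start of that last block. In any step, a nonzero coordinate of $y$ becomes zero for at most one value of $\lambda$. So arbitrarily small perturbations keep all coordinates nonzero. By continuity, Step 2 still holds, some iterate has $\|\nabla f\|\ge1/2$, and the final $y$ is as small as we wish.

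Apply Lemma 4.2(ii), and take zero steps until a block boundary fixed before the perturbation. For sufficiently small $y$, these steps satisfy Step 2, leave $z$ parked at $\Gamma(0)$, and produce a positive level $\eta\le\eta_j$ at the start of some block $j$. While staying parked, use $\eta'=\min\{2\eta,\eta_{j+1}\}$ in successive blocks. After finitely many blocks, the level equals the assigned one, and the climb can begin again.

Repeating this cycle gives a bounded sequence. It never terminates, since $y^k\ne0$ implies $\nabla_yf(x^k)\ne0$. It has $\|\nabla f(x^k)\|\ge1/2$ infinitely often, and hence has a nonstationary accumulation point. □

The examples satisfy (A1) and (A3), and $C^3\subset C^{2,1}$. Theorems 3.2 and 4.1 therefore combine as follows.

**Corollary 4.1.** Fix $r,\delta>0$, $0<\nu\le1$, and nonincreasing nonnegative sequences $\{\epsilon_k\}$ and $\{h_k\}$. Condition (3) holds if and only if, in every dimension, every sequence generated by the algorithm under (A1)–(A4) has only Kuhn–Tucker accumulation points.

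## 5. Conclusions

Three comments concern the scope of these results.

(i) The proof of Theorem 3.2 uses Step 2 only through (4) and $0\le\lambda_k\le\delta$. It therefore covers backtracking from $\delta$ by a fixed factor with the relaxed Armijo test

$$\theta(x^k+\lambda p^k)\le\theta_k-\sigma'\lambda D_k+\epsilon_k,\qquad 0<\sigma'<1.$$

In that case the stepsizes are bounded below, and (11) applies to each step near $\Omega$ separately. The same proof then allows $h_k^2$ in place of $h_k$ in (3).

(ii) Inequality (4) alone cannot give Theorem 3.2, since it also holds in Theorem 4.1(c). With constant $h_k>0$, that example shows that Han's condition is necessary for nonincreasing tolerances when the matrices are arbitrary and the dimension is unrestricted. Case (b), with $\nu=0$, shows the same for a fixed matrix and $C^{1,1}$ data.

(iii) We have not determined the sharp condition when (A3) fails and Theorem 3.1 does not apply. Nor have we found the least dimension in Theorem 4.1(a); by Theorem 3.1, it exceeds $s$.
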